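\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Replica partition functions and Painlev\'e transcendents
from a rank-one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Kanzieper's theorem that the fermionic replica
partition function of the Gaussian unitary ensemble (GUE) is a
Painlev\'e IV $\tau$-function, and that this representation, with its
boundary condition imposed in a half-plane, gives the original partition
function at complex replica index. The Painlev\'e equation comes from
the vanishing of one $2\times2$ determinant. The matrix size stays
fixed, and no Toda lattice, ladder operators or Lax pair are needed. The
same identity gives the Painlev\'e reductions of the two-level GUE,
chiral GUE and Ginibre models at positive integer index. For the
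two-level model we also construct the Painlev\'e continuation in the
index and prove that its replica limit is the Wigner--Dyson function.
As in the original work, the choice of that continuation is a
prescription.
\end{abstract}

\maketitle

The replica method recovers the Green's function
$G(\epsilon)=\E\,{\rm tr}\,(\epsilon-{\cal H})^{-1}$ of a random matrix
as $\lim_{n\to0}n^{-1}Z_n'(\epsilon)$, where
\begin{equation}
\label{Z}
Z_n(\epsilon)=\E\,{\det}^n(\epsilon-{\cal H}),\qquad
{\cal H}\in{\rm GUE}_N,\quad n\in\mathbb C .
\end{equation}
Here ${\cal H}$ is an $N\times N$ Hermitian matrix with density
proportional to $e^{-{\rm tr}\,{\cal H}^2}$ and eigenvalues $\lambda_j$,
and ${\det}^n$ is the product of the principal powers
$(\epsilon-\lambda_j)^n$. We take ${\rm Im}\,\epsilon>0$; the other
half-plane follows by complex conjugation. The fermionic $\sigma$ model
\cite{KM} replaces (\ref{Z}) by
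\begin{equation}
\label{Zt}
\widetilde Z_n(\epsilon)=\E\,{\det}^N(i\epsilon-{\cal Q}),\qquad
{\cal Q}\in{\rm GUE}_n,\quad n\in\mathbb N=\{1,2,\dots\},
\end{equation}
which has to be continued in $n$ before the limit can be taken.

Kanzieper \cite{K02} expressed $\widetilde Z_n$ through a Painlev\'e IV
equation that has $n$ as a coefficient. His main result is that this
expression, read at complex $n$, is $Z_n$ itself. He treated two-level
correlations in a parallel way with Painlev\'e V. The purpose of this
Letter is to derive these results by elementary means.

\medskip
{\it Earlier routes to the Painlev\'e equations}.---The derivations known
to us fall into two groups.

(i) The first group relies on a general theory of integrable systems.
Reference \cite{K02} takes the Painlev\'e IV equation from Forrester and
Witte \cite{FW}, who identify a Toda chain of determinants with a chain
of B\"acklund transformations in Okamoto's theory \cite{O}. One can also
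combine the KP equation with Virasoro constraints and integrate the
resulting third-order equation \cite{OK}, or extract a Lax pair from a
Riemann--Hilbert problem \cite{WXZ}. Splittorff and Verbaarschot
\cite{SV} bypass the Painlev\'e equation by taking $n\to0$ in the Toda
equation, which presupposes that it holds between the integers.

(ii) The second group, which is the most elementary and the closest to
ours, uses orthogonal polynomials \cite{Mag,CF,ZWC}. Chen and Feigin
\cite{CF} build ladder operators from the Christoffel--Darboux formula,
derive their compatibility conditions, sum a difference equation over the
degree, and combine the outcome with the Toda equations.

The quadratic relation (\ref{hk}) on which we rely is known. For the
Gaussian weight it is equivalent to Eq.~(4.13) of Ref.~\cite{CF}, the
result of that summation. In a Lax pair it fixes the determinant of a
residue matrix. At a moving endpoint it is contained in the equations of
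Tracy and Widom \cite{TW}, whose variables Rumanov \cite{R} identified
with ratios of $\tau$-functions. Our point is that it has a three-line
proof by the classical device of dividing a polynomial by $\lambda-t$,
and that it then gives the second-order Painlev\'e equation at one fixed
matrix size, with nothing to sum or integrate.

\medskip
{\it A rank-one identity and the Painlev\'e reduction}.---Let
$\av f=\int f(\lambda)w(\lambda)\,d\lambda$, where the possibly complex
weight and its contour depend on a parameter $t$, and all moments are
analytic in $t$. A prime means $d/dt$, and $\partial$ means $d/d\lambda$.
Fix $m\in\mathbb N$, let $\Delta_m$ be the Vandermonde determinant, and
put
\begin{equation}
\label{D}
D(t)=\det\big[\av{\lambda^{j+l}}\big]_{j,l=0}^{m-1}
=\frac1{m!}\int\Delta_m^2(\lambda)\prod_{j=1}^m w(\lambda_j)\,d\lambda_j .
\end{equation}
Write $[f]$ for the coefficient of $\lambda^{m-1}$ in $f$. Wherever
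$D\ne0$, there are a unique monic polynomial $p$ of degree $m$ and a
unique polynomial $q$ of degree less than $m$ such that
\begin{equation}
\label{pq}
\av{pf}=0,\qquad \av{qf}=[f]\qquad\text{whenever }\deg f<m .
\end{equation}
We work with the three numbers
\[
u=-[p],\qquad h=\av{p^2},\qquad k=\av{q^2}=[q].
\]
By Heine's formula \cite{Sz}, $p(\lambda)$ is the mean of
$\prod_j(\lambda-\lambda_j)$ under the normalised integrand of (\ref{D}).
Thus $u$ is the mean of $\sum_j\lambda_j$. Two observations are needed.

(i) Let $L$ be the linear functional on polynomials defined by
$L(\lambda^j)=\av{\lambda^j}'$. Then
\begin{equation}
\label{table}
\begin{array}{c|cccc}
f&\ \av f\ &\ \av{\partial f}\ &\ \av{\lambda\partial f}\ &\ L(f)\\ \hline
p^2&h&0&2mh&h'\\
pq&0&m&u&u'\\
q^2&k&0&2(m-1)k&-k'
\end{array}
\end{equation}
The three columns of averages follow from (\ref{pq}) and
$\lambda\partial p=mp+u\lambda^{m-1}+\cdots$. The last column follows by
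differentiating the column $\av f$ in $t$, since $p'$ and $q'$ have
degree less than $m$, with $[p']=-u'$ and $[q']=k'$. Also,
$g=\lambda q-kp$ has degree less than $m$, so $\av{pg}=0$ and
$\av{\lambda pg}=h[g]=h\av{qg}$. These two equalities say that
\begin{equation}
\label{mult}
\av{\lambda pq}=hk,\qquad
\av{\lambda^2pq}=k\av{\lambda p^2}+h\av{\lambda q^2}.
\end{equation}

(ii) {\it Let $x,\beta\in\mathbb C$, and let $\Lambda$ be a linear
functional with $\Lambda((x-\lambda)f)=\beta\av f$ for all polynomials
$f$. Then}
\begin{equation}
\label{rank}
\Lambda(p^2)\,\Lambda(q^2)=\Lambda(pq)\,\big(\Lambda(pq)+\beta\big).
\end{equation}
Indeed, writing $g=g(x)+(\lambda-x)\hat g$ gives
$\Lambda(fg)=\Lambda(f)g(x)-\beta\av{f\hat g}$. For $f,g\in\{p,q\}$ the
last average vanishes by (\ref{pq}), except that $\av{q\hat p}=1$. Hence
\begin{equation}
\label{matrix}
\begin{pmatrix}\Lambda(p^2)&\Lambda(pq)\\
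\Lambda(pq)+\beta&\Lambda(q^2)\end{pmatrix}
=\begin{pmatrix}\Lambda(p)\\ \Lambda(q)\end{pmatrix}
\begin{pmatrix}p(x)&q(x)\end{pmatrix},
\end{equation}
and the determinant of this matrix is zero.

Suppose now that $t$ enters only through a factor $(t-\lambda)^b$ in the
weight, or only as an endpoint, in which case we set $b=0$. Then
\begin{equation}
\label{Lb}
L((t-\lambda)f)=b\av f ,
\end{equation}
and (\ref{rank}) for $\Lambda=L$ reads
\begin{equation}
\label{hk}
-h'k'=u'(u'+b).
\end{equation}
With $J=h'k-hk'$, it follows that
\begin{equation}
\label{master}
\big((hk)'\big)^2=J^2-4hk\,u'(u'+b).
\end{equation}
{\it This becomes the Painlev\'e equation once $hk$ and $J$ are expressed
through $u$.}

\medskip
{\it GUE density of states}.---We say that an estimate holds at infinity
in an open half-plane if, in each closed subsector, the function is
holomorphic for large $|t|$ and the estimate is uniform.

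\medskip
{\bf Theorem 1.} {\it Let $N\in\mathbb N$ and
$n\in\mathbb C\setminus\{0\}$. The Painlev\'e IV equation
\begin{equation}
\label{phi}
(\varphi'')^2-4(t\varphi'-\varphi)^2
+4\varphi'(\varphi'+2n)(\varphi'-2N)=0
\end{equation}
has exactly one solution with $\varphi=nN/t+O(t^{-2})$ at infinity in
${\rm Re}\,t<0$. This solution is meromorphic in $\mathbb C$, the
function $Z_n$ extends to an entire function, and
\begin{equation}
\label{rep}
Z_n(\epsilon)=Z_n(\epsilon_0)
\exp\int_{i\epsilon_0}^{i\epsilon}\varphi(t)\,dt
\end{equation}
along any path avoiding the poles. For $n\in\mathbb N$ one has
$\widetilde Z_n=i^{nN}Z_n$, so $\widetilde Z_n$ obeys (\ref{rep}) too.}
\medskip

Thus the Painlev\'e representation of the $\sigma$ model, read at complex
$n$, is the original partition function. One may take $\epsilon_0=0$
whenever $Z_n(0)\neq0$. Two details of the statement in Ref.~\cite{K02}
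have been corrected here \cite{Note}. The proof has three steps.

(i) {\it The equation.} Take $m=N$, $b=n$ and
$w=(t-\lambda)^ne^{-\lambda^2}$ on $\mathbb R$, with ${\rm Im}\,t>0$.
Then $Z_n(t)$ is a constant multiple of $D(t)$. By Cauchy's theorem,
\[
\av f=\int_{\mathbb R+i}f(t-x)\,x^ne^{-(t-x)^2}dx .
\]
This is entire in $t$, and differentiation gives
$L(f)=\av{\partial f-2\lambda f}$. The same substitution in (\ref{D})
shows that $\psi:=Z_n'/Z_n=-2u$. Insert $f=p^2,\,q^2,\,pq$ and use
(\ref{table}) and (\ref{mult}):
\[
h'=-2\av{\lambda p^2},\qquad k'=2\av{\lambda q^2},\qquad u'=N-2hk .
\]
Next insert $f=\lambda pq$. Since $L(\lambda pq)=tu'$ by (\ref{Lb}), we
get
\[
tu'=u-2\av{\lambda^2pq}=u+J .
\]
So $hk=(\psi'+2N)/4$ and $J=(\psi-t\psi')/2$, and (\ref{master}) is
\begin{equation}
\label{psi}
(\psi'')^2-4(t\psi'-\psi)^2+4\psi'(\psi'+2N)(\psi'-2n)=0 .
\end{equation}

(ii) {\it The boundary condition.} Let $\theta\le\arg t\le\pi-\theta$
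and $|t|\ge1$. Then $|1-\lambda/t|\ge\sin\theta$ for real $\lambda$, so
any fixed power of $1-\lambda/t$ differs from $1$ by at most
$C(1+|\lambda|)^C/|t|$. Averaging gives $Z_n=t^{nN}(1+O(1/t))$ and
$Z_n'=nNt^{nN-1}(1+O(1/t))$. Hence $\psi=nN/t+O(t^{-2})$ at infinity in
${\rm Im}\,t>0$.

No other solution of (\ref{psi}) behaves in this way. The argument is of
the kind usual for tronqu\'ee solutions \cite{Tr}. Any such solution has
$\psi''\not\equiv0$, so differentiating (\ref{psi}) gives
\begin{equation}
\label{third}
\psi'''-4t(t\psi'-\psi)+6(\psi')^2+8(N-n)\psi'-8nN=0 .
\end{equation}
The difference $\delta$ of two of them therefore obeys
$\delta'''=4t(t\delta'-\delta)+O(1)\,\delta'$. If $\delta=O(t^{-j})$ with
$j\ge1$, Cauchy's estimates give $(\delta/t)'=O(t^{-j-4})$, whence
$\delta=O(t^{-j-2})$. So $y=(\delta,\delta'/t,\delta''/t^2)$ decays faster
than every power of $t$. On the ray $t=\rho e^{i\pi/4}$,
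\[
\frac{dy}{d\rho}=\big(i\rho A+O(1/\rho)\big)y,\qquad
Ay=(y_2,y_3,4y_2).
\]
The eigenvalues $0,\pm2$ of $A$ are real. In the Euclidean norm of an
eigenbasis, $\rho^C|y|^2$ is therefore eventually nondecreasing for some
$C$. Since it tends to zero, $\delta\equiv0$.

(iii) {\it Duality.} As noticed in Ref.~\cite{K02}, the substitution
$\psi(t)=i\varphi(it)$ exchanges (\ref{psi}) and (\ref{phi}). It also
exchanges the two boundary conditions. This proves existence, uniqueness
and (\ref{rep}). For $n\in\mathbb N$, apply step (i) with $n$ and $N$
interchanged. It shows that the logarithmic derivative of
$\E\,{\det}^N(t-{\cal Q})$ solves (\ref{phi}). This average is a monic
polynomial of degree $nN$, so the boundary condition holds, and the
solution is $\varphi$. Comparing leading terms gives
$\widetilde Z_n=i^{nN}Z_n$. Theorem 1 is proved.

The replica limit is now immediate. The function $Z_n$ is analytic in $n$
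and $Z_0=1$, so $\psi=nG+O(n^2)$ locally uniformly in the upper
half-plane. Put $G(\epsilon)=\sqrt{2N}\,g_N(z)$ with
$\epsilon=\sqrt{2N}\,z$. The terms of order $n$ in (\ref{third}) give the
known \cite{HT} equation
\[
\frac{1}{16N^2}\frac{d^3g_N}{dz^3}+(1-z^2)\frac{dg_N}{dz}+zg_N=1 .
\]
Since $|g_N|\le1/(2\,{\rm Im}\,z)$, the $g_N$ form a normal family. Every
limit point as $N\to\infty$ solves the equation without its first term,
so it equals $z+C\sqrt{z^2-1}$, with $\sqrt{z^2-1}\sim z$. The bound
forces $C=-1$. Thus $G(\epsilon)\sim\epsilon-\sqrt{\epsilon^2-2N}$ at
fixed $z$, which is the Stieltjes transform of the semicircle
$\pi^{-1}\sqrt{2N-\epsilon^2}$.

\medskip
{\it Two-level correlations in the GUE}.---We derive Painlev\'e V for a
weight that will also cover the remaining ensembles. Let
\[
w=\lambda^c(1-t/\lambda)^be^{-\lambda},\qquad a=c-b,
\]
on one of three contours: the segment $(0,t)$, if $b=c=0$; the half-line
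$(0,\infty)$, if $t<0$ and ${\rm Re}\,a>-1$; or a circle about $0$
enclosing $t$, if $c\in\mathbb Z$. In each case (\ref{Lb}) holds.
Rescaling $\lambda\mapsto t\lambda$ before differentiating gives
\begin{equation}
\label{scale}
tL(f)=\av{\lambda\partial f+(c+1-\lambda)f},\qquad
\sigma:=tD'/D=m(m+c)-u .
\end{equation}
For $f=pq$ this says $hk=u-tu'$. In particular, $(hk)'=t\sigma''$.

To find $J$, use the rank-one identity at $x=0$. By (\ref{Lb}) and
(\ref{scale}), the functional $\Lambda(f)=\av{\partial f-f}-L(f)$
satisfies $\Lambda(-\lambda f)=a\av f$. So (\ref{rank}) and (\ref{table})
give
\[
(h+h')(k-k')=(m+\sigma')(m+a+\sigma').
\]
The left side is $hk+J-h'k'$, and (\ref{hk}) then yields
$J=\sigma-t\sigma'-mb+(2m+c)\sigma'$. Therefore, wherever $D\neq0$,
Eq.~(\ref{master}) is
\begin{equation}
\label{PVgen}
(t\sigma'')^2=\big(\sigma-t\sigma'-mb+(2m+c)\sigma'\big)^2
+4\sigma'(\sigma'-b)\big(\sigma-t\sigma'-m(m+c)\big).
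\end{equation}
This is the Jimbo--Miwa--Okamoto form of Painlev\'e V for $\sigma-mb$,
with parameters $(0,-b,m,m+a)$; compare Refs.~\cite{TW,FW}.

The two-level fermionic partition function is the integral of
Verbaarschot and Zirnbauer \cite{VZ},
\begin{equation}
\label{VZ}
\widetilde Z_n(is)\propto\frac{e^{ns}}{s^{n^2}}
\int_{(0,2s)^n}\Delta_n^2(\lambda)\prod_{j=1}^ne^{-\lambda_j}d\lambda_j,
\qquad n\in\mathbb N .
\end{equation}
This is the segment case with $m=n$ and $t=2s$. Hence
\begin{gather}
\label{logZ}
\frac{d}{dt}\ln\widetilde Z_n(it/2)=\frac{\sigma-n^2+nt/2}{t},\\
\label{PV}
(t\sigma'')^2=(\sigma-t\sigma')
\big(\sigma-t\sigma'+4\sigma'(\sigma'+n)\big).
\end{gather}
In terms of the orthonormal Laguerre polynomials
$\ell_j=\pm\lambda^j/j!+\cdots$, we have
$D(t)/D(\infty)=\det[\delta_{jl}-\int_t^\infty\ell_j\ell_l\,
e^{-\lambda}d\lambda]$. This is a polynomial in $t$ and $e^{-t}$, and its
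leading deviation from $1$ is $-t^{2n-2}e^{-t}/\Gamma(n)^2$. Therefore
\begin{equation}
\label{bc}
\sigma\sim-\sigma'\sim\sigma''\sim\frac{t^{2n-1}e^{-t}}{\Gamma(n)^2},
\qquad t\to+\infty .
\end{equation}
The condition $\sigma\sim n^2e^{-t}/t$ of Ref.~\cite{K02} is the leading
small-$n$ form of (\ref{bc}).

The prescription of Ref.~\cite{K02} is to continue $\widetilde Z_n$ by
reading these equations at noninteger $n$, with a normalisation that
tends to $1$ as $n\to0$. We show that this is well defined. Solutions
with this type of decay were studied by Riemann--Hilbert methods in
Ref.~\cite{CIK}; here an iteration suffices. Write
$E_j(t)=\int_1^\infty e^{-tx}x^{-j}dx$, continued to
$\mathbb C\setminus(-\infty,0]$.

\medskip
{\bf Theorem 2.} {\it For complex $n\ne0,-1,-2,\dots$, Eq.~(\ref{PV})
has exactly one solution that is analytic for large positive $t$ and
obeys (\ref{bc}). It depends analytically on $n$, and for $n\in\mathbb N$
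it gives (\ref{VZ}) through (\ref{logZ}). For small $n$ it extends to any
given compact subset of $\mathbb C\setminus(-\infty,0]$, and
$\sigma=n^2E_2(t)+O(n^3)$ uniformly there.}
\medskip

To prove this, put $r^2=\sigma-t\sigma'$ with
$r\sim t^ne^{-t/2}/\Gamma(n)$, and $v=\sigma'$. Then
\begin{equation}
\label{rv}
\sigma=t\int_t^\infty\frac{r(x)^2}{x^2}\,dx,\qquad
v=\frac{\sigma-r^2}{t},\qquad v'=-\frac{2rr'}{t}.
\end{equation}
Equation (\ref{PV}) becomes $4(r')^2=r^2+4v(v+n)$. Differentiating, and
cancelling $r'\neq0$, we obtain
\begin{equation}
\label{req}
r''-\Big(\frac14-\frac nt\Big)r=-\frac{2vr}{t}.
\end{equation}
Conversely, (\ref{rv}) and (\ref{req}) make $4(r')^2-r^2-4v(v+n)$
constant, so they imply (\ref{PV}) when $r$ and $r'$ decay exponentially.

The homogeneous part of (\ref{req}) is Whittaker's equation. Its
solutions $y_-=W_{n,1/2}(t)$ and $y_+=e^{i\pi n}W_{-n,1/2}(e^{i\pi}t)$
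are entire in $n$. They satisfy $y_\pm\sim t^{\mp n}e^{\pm t/2}$ and
$y_\pm'\sim\pm y_\pm/2$, uniformly for bounded $n$ \cite{DLMF}, so their
Wronskian is $1$. Equation (\ref{req}) with the required behaviour is
thus equivalent to
\[
r(t)=\frac{y_-(t)}{\Gamma(n)}
-2\int_t^\infty\big(y_-(t)y_+(x)-y_+(t)y_-(x)\big)
\frac{v(x)r(x)}{x}\,dx ,
\]
where $v$ is the quadratic expression in $r$ given by (\ref{rv}).

Let $|n|\le M$, and use the norm $\sup_{t\ge T}e^{t/3}|r(t)|$. The kernel
in parentheses is $O(x^{2M}e^{(x-t)/2})$. On the unit ball
$vr=O(e^{-x})$, so the integral is $O(t^{2M}e^{-t})$. Being cubic in $r$,
it has Lipschitz constant $O(T^{2M}e^{-2T/3})$ by the same estimate. For
large $T$ the right side is therefore a contraction of the ball. This
gives existence, uniqueness and analyticity in $n$, and (\ref{bc})
follows from (\ref{rv}).

At $n=0$ the fixed point is zero. Hence the integral is $O(n^3)$ and
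$r=ne^{-t/2}+O(n^2)$ in norm. By (\ref{rv}), $\sigma=n^2E_2+O(n^3)$ for
$t\ge T$. Finally, $(r,r',v)$ solves a differential system that is
analytic for $t\ne0$, and it vanishes identically at $n=0$. Analytic
dependence on initial data and parameters extends $\sigma=r^2+tv$, with
its expansion, to compact subsets of the slit plane. Theorem 2 is proved.

Since $(E_2-E_1)'=E_2/t$, integration of (\ref{logZ}) gives
\begin{equation}
\label{expan}
\ln\widetilde Z_n(is)=C_n+ns
-n^2\big(\ln(2s)+E_1(2s)-E_2(2s)\big)+O(n^3),
\end{equation}
where the normalising constant $C_n$ tends to $0$ with $n$. Now set
$t=-2is$ and use $(E_2/t)'=-e^{-t}/t^2$. The two-level replica limit is
\[
G(s):=-\lim_{n\to0}\frac1{n^2}\frac{d^2\widetilde Z_n(s)}{ds^2}
=1+\frac{4(1-e^{-t})}{t^2}=1+\frac{2ie^{is}\sin s}{s^2},
\qquad {\rm Im}\,s\ge0,\ s\ne0 .
\]
For real $s$ this gives the Wigner--Dyson function
$\frac12({\rm Re}\,G(s+i0)-1)=\pi\delta(s)-s^{-2}\sin^2s$.

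\medskip
{\it Other ensembles}.---Equation (\ref{PVgen}) also contains the
Painlev\'e reductions announced in Ref.~\cite{K02}. Let $n\in\mathbb N$.

For Ginibre's ensemble, the one-point fermionic partition function is
proportional to (\ref{D}) with $m=n$ and
$w=(\lambda+|z|^2)^Ne^{-\lambda}$ on $(0,\infty)$ \cite{NK}. It obeys
(\ref{PVgen}) with $b=c=N$ and $t=-|z|^2$. The bulk two-point partition
function at $z\pm\omega/2$ is $e^{2n|z|^2}$ times (\ref{VZ}) with
$2s=|\omega|^2$ \cite{NK}, so Theorem 2 and (\ref{expan}) apply to it.

For the chiral GUE with integer topological charge $\nu$, the fermionic
partition function is \cite{DV}
\[
\int_{{\rm U}(n)}{\det}^\nu U\,
e^{\frac\epsilon2{\rm tr}(U+U^{-1})}\,dU .
\]
Integrate over the eigenvalues $\lambda_j$ of $-\frac\epsilon2U^{-1}$.
Weyl's formula gives a constant times $\epsilon^{n\nu}D$, with $m=n$,
$x=\epsilon^2/4$ and $w=\lambda^{-n-\nu}e^{-\lambda-x/\lambda}$ on a
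circle. This weight is the limit, locally uniform in $x$, of our circle
weight with $c=-n-\nu$, $t=x/b$ and $b\to\infty$. Dividing (\ref{PVgen})
by $b^2$, we find that $\sigma=x\,d\ln D/dx$ satisfies a $\sigma$-form of
Painlev\'e III,
\[
(x\sigma_{xx})^2=\big((n-\nu)\sigma_x-n\big)^2
+4\sigma_x(\sigma_x-1)(\sigma-x\sigma_x+n\nu).
\]

We end with three remarks.

(i) In Theorem 1, one calculation treats the model before and after the
fermionic mapping. The equality of the two at integer $n$ is a
consequence, so no Grassmann integration is used.

(ii) The upper right entry of (\ref{matrix}) reads $u'=q(t)L(p)$. For the
GUE, its term of order $n$ is
\[
G'(\epsilon)=-2q(\epsilon)\int_{\mathbb R}
\frac{p(\lambda)e^{-\lambda^2}}{\epsilon-\lambda}\,d\lambda ,
\]
where $p$ and $q$ are now multiples of Hermite polynomials. This is a
finite-$N$ instance of the factorisation into a fermionic and a bosonic
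partition function found in Ref.~\cite{SV}.

(iii) Like Ref.~\cite{K02}, we identify the continuation with the
original matrix average only for the one-point GUE model. Theorem 2 makes
no such identification at noninteger $n$. We have also not rederived the
small-$n$ expansions of the chiral and Ginibre one-point functions, which
Ref.~\cite{K02} announces without proof.

\end{document}
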